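# Nash Values, Labelled End-of-Line, and a Relativized Hierarchy in the Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Riley, Bowling, and Blum asked whether gradient ascent in self-play earns each player at least the reward of that player's worst Nash equilibrium. We study how hard this guarantee is for any algorithm to meet. Fix k players with rewards in [0,1], and ask for a joint distribution giving each player a fraction α of its worst value, with equilibria and rewards measured up to an inverse-polynomial tolerance. We prove that this problem is polynomial-time equivalent to an explicit finite set of labelled End-of-Line problems. We then classify these labelled problems: either one reduces to another by relabelling, or there is an oracle relative to which the second is easy and the first is hard. It follows that an algorithm meeting the full guarantee for j players yields the fraction j/k for k > j players, and that no relativizing argument about the equivalent labelled problems yields more. In this relativized sense the guarantee becomes strictly harder with every added player, although finding an equilibrium is already PPAD-complete with two.

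## 1 Introduction

Simple learning rules quickly drive the average play of a game toward the set of correlated equilibria (Hart & Mas-Colell, 2000). Zinkevich, Riley, Bowling, and Blum (n.d.) observed that this can be little comfort to a player, since a correlated equilibrium may pay less than every Nash equilibrium. They proposed a different standard: in self-play, each player should earn at least its lowest Nash equilibrium value. Their first open question was whether Iterated Gradient Ascent (IGA) meets it. They also noted that players can meet it by computing a common equilibrium.

Computing an equilibrium is now known to be PPAD-complete. The guarantee, however, asks for much less. The players may correlate their actions, and each may be compared with a different equilibrium. So the complexity of equilibria does not settle the complexity of the guarantee.

We classify the guarantee for every fixed number of players k and every fraction α, with the tolerance described in Section 1.1.

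- Theorem 1 gives an equivalence with a finite set of labelled End-of-Line problems.
- Theorem 2 determines all relativizing reductions among such problems.
- Theorem 3 draws the consequences for games. The fraction 1/k is easy, and any larger fraction is hard under cryptographic assumptions. An algorithm for j players buys the fraction j/k and, in the relativized sense, nothing more.

The equivalences are unconditional. The separations are oracle separations between the equivalent End-of-Line problems; unrelativized ones would imply P ≠ NP. Our results concern polynomial-time computation, and do not describe the limit of IGA as time tends to infinity.

### 1.1 Games and Nash Values

A k-player game is given by explicit tables of rational rewards u_i in [0,1]. We write [k] for the set of players. A mixed profile is a *δ-equilibrium* if every action played with positive probability is within δ of a best response. Let v_i(δ) be the least reward of player i in a δ-equilibrium. Then v_i(0) is the worst Nash value, and v_i(δ) ≤ v_i(0).

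A joint distribution is a *δ-correlated equilibrium* if, conditional on any recommended action, no deviation gains more than δ. These distributions form a polytope with a polynomial-size description. It contains every δ-equilibrium.

**Definition 1** *Fix k ≥ 2 and a rational α in (0,1]. The input to* VALUE(k,α) *is a k-player game and a number δ > 0, the reciprocal of an integer written in unary. The output is a joint distribution μ such that*

$$u_i(\mu)\ge \alpha\, v_i(\delta)-\delta\qquad\text{for all } i.$$

Every hardness result for this problem also applies to the more demanding benchmark v_i(0). For two players, Section 4.4 removes the tolerance altogether.

### 1.2 End-of-Line

An End-of-Line instance consists of successor and predecessor circuits. They define a directed graph on {0,1}ⁿ in which u → v is an edge when u ≠ v and both circuits say so. The *solutions* are the endpoints of paths other than the origin 0ⁿ. The origin also counts as a solution if it does not begin a path. Thus a solution exists whatever functions the circuits compute. PPAD is the class of search problems that reduce to End-of-Line.

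We use two published facts.

**Fact 1** (Papadimitriou, 1994; Daskalakis, Goldberg, & Papadimitriou, 2009) *For fixed k, finding a δ-equilibrium reduces to End-of-Line. For k = 2, so does finding an exact rational equilibrium.*

**Fact 2** (Rubinstein, 2018) *For some constant ε₀ > 0, End-of-Line reduces to finding an ε₀-approximate Nash equilibrium of a two-action polymatrix game of degree three with bounded rewards. Here approximate means that no player gains more than ε₀ in expectation by deviating.*

Unless stated otherwise, our own reductions are deterministic polynomial-time Turing reductions.

## 2 Related Work

### 2.1 Learning and Equilibrium Values

Zinkevich (2003) proved that gradient ascent has no regret in discrete time. Ahunbay and Bichler (2025) and Cai et al. (2025) showed that it satisfies stronger families of incentive constraints. These constraints compare a learner with its own deviations, not with equilibrium rewards.

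Optimizing a player's reward over all equilibria is NP-hard (Gilboa & Zemel, 1989; Conitzer & Sandholm, 2008). That does not decide our problem, because one can earn v_i without knowing it. Finding some equilibrium is PPAD-complete for two players (Chen, Deng, & Teng, 2009), so for that task further players add no difficulty.

### 2.2 Search Problems with Few Answers

Fenner, Fortnow, Naik, and Rogers (2003) studied the task of producing one bit of some solution of a total NP search problem. For the class of all such problems, algorithms for two possible answers give algorithms for any constant number of answers (see also arXiv:2612.40947). Theorem 2 shows that this collapse has no relativizing analogue inside PPAD.

Oracle separations of search classes go back to Beame et al. (1998); Fleming et al. (2026) is a recent example. Rosen, Segev, and Shahaf (2017) studied how the number of solutions restricts black-box hardness proofs. We know of no earlier work that separates the Nash value guarantee by the number of players.

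Several of our tools are borrowed:

- Shifted rounding is from Chen, Deng, and Teng (2009).
- The hide-and-seek embedding is from Daskalakis, Goldberg, and Papadimitriou (2009). We combine it with imitation games (McLennan & Tourky, 2010).
- Reading every likely query is the method of Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009).
- List pruning is standard for approximable sets (Beigel, Kummer, & Stephan, 1995).
- The order in Definition 3 is a form of the Rudin–Keisler order on simple games (Taylor & Zwicker, 1999).

## 3 Relating Nash Values to Labelled End-of-Line

Suppose each player has a target reward. Label every equilibrium with the set of players who reach their targets in it. If the targets cannot all be met, we would like to find a player who misses its target in some equilibrium, since that target can safely be lowered. This suggests the following problems.

A *complex* on a finite set Y is a family 𝓕 of subsets of Y that contains ∅, is closed under taking subsets, and does not contain Y.

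**Definition 2** *The input to* EOL[𝓕] *is an End-of-Line instance and a circuit that labels each vertex with a member of 𝓕. Any other output of that circuit is read as ∅. The output is an element of Y missing from the label of at least one solution.*

Let U(k,r) be the complex of subsets of [k] with at most r elements, where r < k. For example, EOL[U(2,1)] amounts to producing one specified bit of some solution.

The *covering value* of 𝓕 is

$$\tau(\mathcal F)=\max_{p\in\Delta(\mathcal F)}\ \min_{y\in Y}\ \Pr_{A\sim p}[y\in A].$$

It is less than 1, and τ(U(k,r)) = r/k. Let 𝒱(k,α) be the finite set of complexes on [k] with covering value less than α.

**Definition 3** *For complexes 𝓕 on Y and 𝓖 on Z, write 𝓕 ⪯ 𝓖 if there is a map g: Z → Y such that g⁻¹(A) ∈ 𝓖 for every A ∈ 𝓕.*

Pulling back a distribution along g shows that 𝓕 ⪯ 𝓖 implies τ(𝓕) ≤ τ(𝓖). The order is rich. If 𝓕 and 𝓖 are the independent sets of graphs F and G, each with an edge, then 𝓕 ⪯ 𝓖 says exactly that G has a homomorphism to F.

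## 4 Complexity of the Nash Value Guarantee

**Theorem 1** *For every fixed k and α,* VALUE(k,α) *is polynomial-time Turing equivalent to the collection of problems* EOL[𝓕] *with 𝓕 ∈ 𝒱(k,α). This remains true if the output must also be a δ-correlated equilibrium.*

We first solve the stronger version using the labelled problems. We then solve the labelled problems using the weaker version.

### 4.1 Meeting the Guarantee

**Lemma 1** *Given oracles for these problems* EOL[𝓕], *one can find in polynomial time a δ-correlated equilibrium that solves* VALUE(k,α).

Maintain numbers h_i ≥ v_i(δ), starting from h_i = 1. Let 𝓕_h consist of the sets A ⊆ [k] for which some δ-correlated equilibrium μ_A gives every i ∈ A at least h_i − δ. We find 𝓕_h and the μ_A by solving 2ᵏ linear programs.

Suppose some distribution p on 𝓕_h includes each player with probability at least α. Then Σ p(A)μ_A is a δ-correlated equilibrium. Rewards are nonnegative, so it gives player i at least α(h_i − δ) ≥ αv_i(δ) − δ. We output it.

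Otherwise 𝓕_h ∈ 𝒱(k,α). By Fact 1, build an End-of-Line instance whose solutions decode to δ-equilibria. Label each solution with the set of players i who receive at least h_i − δ. This set belongs to 𝓕_h. The oracle returns a player i who receives less than h_i − δ in some δ-equilibrium. Lower h_i by δ and repeat.

The inequalities h_i ≥ v_i(δ) ≥ 0 are preserved, so there are at most k/δ repetitions. ∎

### 4.2 Reading Labels from an Equilibrium

Fix an instance of EOL[𝓕], and let 𝒞 be the set of labels carried by its solutions.

A *threshold system* has variables z₁,…,z_m in [0,1] and affine forms f₁,…,f_m. An *η-solution* is an assignment in which z_j = 1 whenever f_j(z) > η, and z_j = 0 whenever f_j(z) < −η.

**Lemma 2** *In polynomial time one can construct a threshold system with polynomially bounded coefficients, an inverse-polynomial η < 1/2, and variables o_A for A ∈ 𝓕, with the following property. In every η-solution, o_A = 0 for all A ∉ 𝒞, and o_A = 1 for at least one A.*

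Apply Fact 2 to obtain a game with n players. Introduce a variable p_j for the probability that player j uses action 1. Its form f_j is the advantage of action 1 over action 0. The gain available to player j is

$$(1-p_j)\max(f_j(p),0)+p_j\max(-f_j(p),0).$$

In an η-solution this is at most η. It is also Lipschitz in p, in the maximum norm, with a constant independent of n. So there is a constant integer G such that, if η ≤ ε₀/2, every profile within 1/G of p is an ε₀-approximate equilibrium.

Put Q = n + |𝓕|(n+1), and choose an inverse-polynomial η smaller than both ε₀/2 and 1/(2GQ). For r ∈ [Q], j ∈ [n], and g ∈ {0,…,G−1}, add a comparison variable with form

$$p_j-\frac{g+r/Q}{G}.$$

The thresholds are distinct multiples of 1/(GQ), so each p_j is within η of at most one of them. Hence, for all but at most n values of r, every comparison variable with index r is Boolean and correct. Call those values of r *clean*.

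For clean r, let p′_j be 1/G times the number of comparisons with indices r and j that equal 1. Then |p′_j − p_j| ≤ 1/G. So p′ decodes to an End-of-Line solution, whose label is in 𝒞.

For each r, add a Boolean circuit that performs this decoding and outputs bits b_{r,A}, indicating whether the label is A. A NAND gate on inputs a and b is a variable with form 3/2 − a − b. All gates are correct when r is clean.

Finally, give o_A the form Σ_r b_{r,A} − n − 1/2. If A ∉ 𝒞, only unclean indices contribute, and the form is at most −1/2. Some label occurs for at least n+1 clean indices, and its form is at least 1/2. ∎

**Lemma 3** *In polynomial time one can construct a two-player game with rewards in [0,1], column actions c_A for A ∈ 𝓕, and inverse-polynomial numbers δ₁, γ > 0, with the following property. In every δ₁-equilibrium, c_A has probability 0 for all A ∉ 𝒞, and probability at least γ for some A.*

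Take the system of Lemma 2. Let Γ ≥ 1 bound the sum of the absolute coefficients of each form, including its constant term. Both players have actions (j,β), with j ∈ [m] and β ∈ {0,1}.

For a column strategy y, put y_j = y(j,0) + y(j,1) and ŷ_j = m·y(j,1). The row action (j,β) earns

$$-P\,y_j+\beta f_j(\hat y),\qquad P=2\Gamma m(\Gamma m+1)/\eta .$$

This is affine in y, so it defines a reward matrix. The column player earns 1 for matching the row action and 0 otherwise.

Consider a δ₀-equilibrium with δ₀ = min(η/2, 1/(4m)). Some row action has probability at least 1/(2m). Therefore every action used by the column player is also used by the row player, and is a δ₀-best response for the row player.

We have |f_j(ŷ)| ≤ Γm. If y_j > 0, comparison with the row action (j′,0) gives y_j ≤ y_{j′} + (Γm+1)/P for every j′. It follows that

$$|m y_j-1|\le \eta/(2\Gamma)\qquad\text{for all } j.$$

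Put z_j = y(j,1)/y_j. Then |ŷ_j − z_j| ≤ η/(2Γ), and so |f_j(ŷ) − f_j(z)| ≤ η/2.

If f_j(z) > η, then (j,0) is not a δ₀-best response, and z_j = 1. Likewise, f_j(z) < −η gives z_j = 0. Thus z is an η-solution.

Let c_A be the action (j,1) for the variable o_A, and let γ = 1/(2m). Rescaling the rewards to [0,1] changes the tolerance by a polynomial factor. ∎

### 4.3 Turning Labels into Rewards

We would like one player to announce a label and the members of that label to be paid. The announcer would then prefer labels containing itself. We remove this incentive by letting a second player decide whether the announcer is paid.

Game 1 shows the two-player case. The row player is indifferent between its rows, so a very small side payment can steer it.

**Game 1**

| | grant | refuse |
|---|---|---|
| announce {1} | 1, 0 | 0, 0 |
| announce {2} | 1, 0 | 0, 1 |

**Lemma 4** *If 𝓕 ∈ 𝒱(k,α), then* EOL[𝓕] *reduces to* VALUE(k,α) *with one query.*

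If some player belongs to no member of 𝓕, that player is always a correct answer. Otherwise {1} ∈ 𝓕. Fix a rational constant ρ with 0 < 7ρ < α − τ(𝓕).

Player 1 chooses a row a₁ of the game in Lemma 3 and a label A ∈ 𝓕. Player 2 chooses a column a₂ and a bit e. Every other player has one action. The set of *winners* is

- A∖{1}, if e = 0;
- A, if e = 1 and 1 ∈ A;
- {1}, if e = 1 and 1 ∉ A.

This set always belongs to 𝓕, and player 1 wins exactly when e = 1. Define

$$u_i=(1-2\rho)\,\mathbf 1[i\text{ wins}]+\rho g_i+\rho s_i .$$

Here g₁ and g₂ are the rewards from Lemma 3. The side payments are

$$s_1=\mathbf 1[a_2=c_A],\qquad s_2=\tfrac12\bigl(1+e(\rho-\mathbf 1[1\notin A])\bigr).$$

For i > 2 we set g_i = s_i = 0. All rewards lie in [0,1].

Choose an inverse-polynomial δ ≤ min(ρδ₁, ργ/2, ρ²/4), and consider any δ-equilibrium. The rewards of players 1 and 2 are additive in the two components of their own actions. So the marginals of a₁ and a₂ form a δ₁-equilibrium of the game in Lemma 3.

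Announcing a label outside 𝒞 gives s₁ = 0, while some label gives expected s₁ at least γ. Hence player 1 announces only labels in 𝒞.

Let q = Pr[1 ∉ A]. The advantage to player 2 of e = 1 over e = 0 is

$$\tfrac{\rho}{2}(\rho-q)-(1-2\rho)\Pr[2\in A,\ 1\notin A].$$

If q = 0, then e = 1 with probability one. If q > 2ρ, then e = 0 with probability one. In all cases, Pr[e = 1, 1 ∉ A] ≤ 2ρ.

Call a player *protected* if it belongs to every label in 𝒞. We have shown that a protected player wins with probability at least 1 − 2ρ. It therefore has v_i(δ) ≥ 1 − 4ρ, and a solution μ of VALUE(k,α) gives it at least α − 5ρ.

Under any μ, however, the winners form a random member of 𝓕. Some player then wins with probability at most τ(𝓕), and receives at most τ(𝓕) + 2ρ < α − 5ρ. So the player with the lowest reward under μ is not protected, and is a correct answer. ∎

**Proof of Theorem 1:** Combine Lemmas 1 and 4. ∎

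### 4.4 Exact Values for Two Players

**Proposition 1** *For two-player games, the following problems are equivalent to* EOL[U(2,1)]:

*(i) finding an exact correlated equilibrium that gives each player at least v_i(0);*

*(ii) finding a number between the lowest and highest Nash rewards of player 1.*

A solution of (i) solves VALUE(2,1), so Lemma 4 reduces EOL[U(2,1)] to (i).

Given a solution t of (ii), maximize u₂ over correlated equilibria with u₁ ≥ t. Some Nash equilibrium is feasible for this linear program. The optimum therefore solves (i).

It remains to solve (ii). By Fact 1, the solutions of some End-of-Line instance decode to exact equilibria. Their rewards u₁ have denominators at most 2^b, for a polynomially bounded b. One query tells us either that one of these equilibria has u₁ ≤ t, or that one has u₁ > t.

Binary search gives an interval [a,a′] of length below 2^(−2b) such that one of these equilibria has u₁ ≥ a and one has u₁ ≤ a′. The interval contains at most one rational with denominator at most 2^b, which continued fractions will find. Output that rational if it exists, and a otherwise. ∎

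## 5 Comparing the Labelled Problems

In the relativized version of EOL[𝓕], the circuits may contain oracle gates.

**Theorem 2** *If 𝓕 ⪯ 𝓖, then* EOL[𝓕] *reduces to* EOL[𝓖] *with one query, relative to every oracle.*

*Conversely, suppose that 𝓕 ⋠ 𝓖 for every 𝓖 in a nonempty finite collection. Then there is an oracle relative to which every* EOL[𝓖] *in the collection is solvable in deterministic polynomial time, and* EOL[𝓕] *is not.*

For the first statement, replace each label A by g⁻¹(A), and turn an answer z into g(z). The rest of this section proves the second. The failure of ⪯ enters only through the following lemma.

**Lemma 5** *Suppose 𝓕 ⋠ 𝓖. For every map φ: 𝓕 → 𝓖 there is a z ∈ Z such that each y ∈ Y lies in some A ∈ 𝓕 with z ∉ φ(A).*

Otherwise, for each z there is an element g(z) such that g(z) ∈ A implies z ∈ φ(A). Then g⁻¹(A) ⊆ φ(A), so g⁻¹(A) ∈ 𝓖 for all A. This contradicts 𝓕 ⋠ 𝓖. ∎

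In particular, {y} ∈ 𝓕 for every y.

We will hide an element y in an instance with many solutions, all of whose labels contain y. We show that questions of type 𝓖 can be answered without finding any of these solutions, and hence without learning y.

### 5.1 Tables and Questions

Arrange vertices in layers 0,…,ℓ, with M vertices in each. The origin is in layer 0. A *line* has one vertex in every layer.

A *table* is a set of disjoint lines, one of which starts at the origin. Every endpoint other than the origin has a label in 𝓕. The *record* of a vertex on a line lists its neighbours and its label, if any. The record of any other vertex is *empty*.

A *certificate* prescribes the records of some vertices and has an *outcome* in 𝓖. A *question of width d* is an ordered set of certificates, each involving at most d vertices, such that every table agrees with at least one. An element z ∈ Z is a *correct answer* on a table if the table agrees with a certificate whose outcome omits z.

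Choose X = |𝓕|L + 1 disjoint lines uniformly at random, with the first starting at the origin. Call the first the *main line* and the others *floating lines*. Divide the floating lines into groups of L, indexed by A ∈ 𝓕.

For y ∈ Y, define a table H_y on these lines. Both endpoints of each line in group A have label A if y ∈ A, and label {y} otherwise. The end of the main line has label {y}. The tables H_y differ only in their labels, and y belongs to every label in H_y.

### 5.2 Answering a Question

**Lemma 6** *Suppose 𝓕 ⋠ 𝓖, and put K = |𝓖|. Let d ≥ 1, R ≥ 2, ℓ ≥ 2, and L ≥ 20KR(R+d). Let M exceed a suitable fixed polynomial in d, R, L, and ℓ.*

*Every question of width d has a decision tree that reads O(dR²) records and, for each y, answers correctly on H_y with probability at least 1 − 2^(−R). The constants depend only on 𝓕 and 𝓖.*

**The tree.** It first reads the origin. At any later time, classify the vertices as follows.

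- A vertex is *known* if it has been read, or if two neighbours of it have been identified. In either case its record is determined.
- A *port* is a vertex that has been named in a record but is not known.
- All other vertices are *unseen*.

The identified edges form paths, which we call *pieces*. Each end of a piece is either a port or a known endpoint of a line.

Form random *reference lines* by extending every piece beyond its ports to layers 0 and ℓ. The extensions use unseen vertices, chosen uniformly subject to disjointness.

For A ∈ 𝓕, let T_A be the table consisting of just the reference lines. Known endpoints keep their records, and all other endpoints receive label A. Let C_A be the first certificate that agrees with T_A. Let Φ contain the vertices of all the C_A, together with their neighbours on the reference lines. Then |Φ| ≤ w, where w = 3|𝓕|d.

Set

$$\theta=\frac1{8KR},\qquad B=\frac{2w}{\theta},\qquad D=20RB .$$

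As long as some vertex that is not known lies in Φ with probability at least θ, the tree reads the first such vertex and recomputes the reference distribution.

Call a read a *hit* if an unseen vertex turns out to be nonempty. The tree gives up and answers arbitrarily after R hits or D reads. If it stops without giving up, let φ(A) be a most likely outcome of C_A. The tree outputs the element z supplied by Lemma 5. Its depth is O(dR²), and it does not depend on y.

Fix y. In the analysis, we also reveal which of the X lines contains each nonempty vertex that has been seen. Given this information, the remaining positions of the lines in each layer form a uniformly random injection into that layer's unseen vertices. Different layers are independent.

**The tree rarely gives up.** Each read is a hit with conditional probability at most 2X/M. So R hits occur with probability at most (2DX/M)^R ≤ 8^(−R).

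Call a read *ordinary* if an unseen vertex turns out to be empty, or if a port in an interior layer leads to an unseen vertex. Initially there is one port. An ordinary read preserves the number of ports, and a hit adds at most two. Any other read reaches an endpoint or joins two pieces, and so removes a port. With fewer than R hits, there are therefore fewer than 2R ports at all times, and fewer than 3R reads that are not ordinary.

Each ordinary result is at most as likely in H_y as under the reference distribution. There are two cases.

- *An unseen vertex is read.* Its layer has at least X − R undetermined positions in H_y, and fewer than 2R ≤ X − R in the reference lines. So it is no more likely to be empty in H_y.
- *An interior port is read.* In H_y its next vertex is either already seen or uniform among the unseen vertices of the adjacent layer. In the reference lines it is always uniform among them.

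Moreover, conditioning the reference lines on an ordinary result gives exactly the reference distribution of the new state. It leaves the tables T_A and the set Φ unchanged as functions of those lines.

Start from any state, and consider the event that the next B reads all take place and are ordinary. By the preceding comparison, its probability is at most what it would be if the records came from the reference lines.

In that experiment, stop at the first result that is not ordinary. The vertices read are distinct, and each lies in Φ with conditional probability at least θ. So the expected number of reads is at most w/θ. The event therefore has probability at most w/(θB) = 1/2.

Divide D reads into 20R blocks of length B. To complete them with fewer than R hits, at least 17R blocks must be entirely ordinary. By the Azuma–Hoeffding inequality, this has probability at most exp(−2(7R)²/(20R)) ≤ e^(−4R).

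**An answer given without giving up is rarely wrong.** Condition on the state in which the tree stops. By the choice of z, there is an A with y ∈ A and z ∉ φ(A). The lines of group A carry label A in H_y. It suffices to find a certificate with outcome φ(A) that agrees with H_y.

Give each unseen vertex u the weight Pr[u ∈ Φ]. Each weight is less than θ, and their sum is at most w. Let W be the total weight of those unseen vertices that are nonempty in H_y. For large M,

$$\mathbb E W\le 2Xw/M\le 1/(24K).$$

A sum of independent variables in [0,1] reaches x with probability at most 2^(−x) when x is at least six times its mean. This Chernoff bound also holds for sampling without replacement (Hoeffding, 1963). Applying it to W/θ gives

$$\Pr[W\ge 1/(4K)]\le 2^{-1/(4K\theta)}=4^{-R}.$$

Now perform 8KR *trials*, which are part of the analysis and not of the tree. In each trial:

1. Assign to each port its own floating line from group A, none of whose vertices has yet been revealed.
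2. Extend the piece beyond that port using the assigned line's vertices in the remaining layers, and reveal those vertices. This defines a table T_A and a certificate C_A.
3. For each vertex that C_A lists as empty, reveal whether it lies on a line of H_y, and on which.

The tree touched at most R lines, and each trial touches at most 2R + d more. So the bound on L provides enough lines.

A trial *succeeds* if all of the following hold:

(a) C_A has outcome φ(A);

(b) C_A contains no port and no neighbour of a port;

(c) every vertex that C_A lists as empty is empty in H_y.

In a successful trial, each nonempty vertex of C_A is either known or lies on an extension at distance at least two from its port. In the latter case its record is the same as on the assigned floating line, including the label A at an endpoint. So C_A agrees with H_y.

Condition on the earlier trials, and suppose that the nonempty vertices they revealed have total weight below 1/(4K). The new extensions follow the reference distribution, conditioned to avoid the vertices revealed since the tree stopped. This conditioning changes any probability by at most 4Rℓ(X + 8KRd)/M. Under the reference distribution:

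- (a) holds with probability at least 1/K;
- (b) fails with probability at most 2Rθ = 1/(4K), since failure puts a port in Φ;
- C_A contains a vertex revealed as nonempty by an earlier trial with probability at most 1/(4K).

Apart from the last event, (c) can fail only at a vertex not yet revealed. That has probability at most 2dX/M. For large M, the trial therefore succeeds with probability at least 1/(4K).

Consequently, the probability that W < 1/(4K) and every trial fails is at most (1 − 1/(4K))^(8KR) ≤ e^(−2R). Altogether the tree errs with probability at most

$$8^{-R}+e^{-4R}+4^{-R}+e^{-2R}\le 2^{-R}.$$

This proves Lemma 6. ∎

### 5.3 Constructing the Oracle

**Proof of Theorem 2:** The oracle returns short strings, which can be coded bit by bit as a language. It has two parts.

The first part holds, for each n, a table on n-bit vertices with origin 0ⁿ. It returns the record of any requested vertex.

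The second part answers the problems EOL[𝓖]. An instance of size s ≥ 2, together with the name of 𝓖, is padded to length s⁶. On this padded string the oracle must return a correct answer. The instance's gates can ask only about strings of length at most s, so correctness is well defined by induction on length. Any such oracle makes every EOL[𝓖] solvable in polynomial time.

We defeat the polynomial-time machines for EOL[𝓕] one at a time. Give the current machine the instance whose circuits read table n, where n is large and exceeds every length fixed so far. Let T ≥ n be a polynomial bound on its running time. Fix arbitrarily all other undetermined tables of length at most T. Fix correct answers for all undetermined padded strings shorter than n. These answers do not depend on table n.

Choose ℓ + 1 to be the least power of two above T⁵ + 2. Let L be a sufficiently large polynomial in T, and let M = 2ⁿ/(ℓ+1). For large n, Lemma 6 applies whenever d ≤ T and R ≤ 2T.

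By induction on N, we assign to each padded string of length N, with n ≤ N ≤ T, a decision tree of depth at most N⁴ that reads table n.

Let the string encode an instance of size s, so that N = s⁶. Checking that a vertex is a solution and computing its label requires O(s) oracle gates. Replace each gate by its fixed value, by one read of table n, or by a previously assigned tree of depth at most s⁴. The check then reads O(s⁵) ≤ N records.

Each accepting run of the check is a certificate, with the computed label as its outcome. These certificates form a question, because an End-of-Line instance has a solution regardless of how its gates behave. Apply Lemma 6 with d = N and R = 2N. The resulting tree has depth O(N³) ≤ N⁴.

Choose the lines at random. The probability that any assigned tree errs on any H_y is at most

$$|Y|\sum_{N\ge n}2^N2^{-2N}=o(1).$$

With these trees substituted for its queries, the machine reads at most T⁵ records of table n. Counting the origin as already seen, it makes a hit with probability at most 2T⁵X/M = o(1). Without a hit, it reads only empty vertices and an initial part of the main line. It then sees no label, and its run is the same for every y.

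Fix lines for which no tree errs on any H_y and the machine makes no hit. Let y be the machine's output, or any element of Y if the output is malformed. Install H_y as table n, and answer the padded strings of lengths n through T by their trees. All these answers are correct. Every solution's label contains y, so the machine is wrong.

Later stages use lengths greater than T and leave this computation unchanged. ∎

## 6 Nash Values in k-Player Games

Write (k,α) ≤ (k′,α′) if, for every 𝓕 ∈ 𝒱(k,α), there is a 𝓖 ∈ 𝒱(k′,α′) with 𝓕 ⪯ 𝓖. This is a finite condition. Theorems 1 and 2 give a dichotomy.

- If it holds, VALUE(k,α) reduces to VALUE(k′,α′).
- If it fails, then relative to some oracle, all the labelled problems for (k′,α′) are easy and one of those for (k,α) is not.

In the second case, an algorithm for VALUE(k′,α′) could yield one for VALUE(k,α) only through an implication between End-of-Line problems that does not relativize.

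**Theorem 3** *Let j, k ≥ 2.*

*(a) If j < k, then (k,α) ≤ (j,1) if and only if α ≤ j/k.*

*(b) (j,1) ≤ (k,α) if and only if j ≤ k and α > 1 − 1/j.*

*(c) If α < α′, then (k,α′) ≤ (k,α) if and only if no complex on [k] has covering value in [α,α′).*

*(d) If α ≤ 1/k, then* VALUE(k,α) *is solvable in polynomial time. If α > 1/k, a polynomial-time algorithm for it solves every promise search problem that reduces to End-of-Line and has a unique, efficiently checkable solution.*

The set 𝒱(j,1) consists of all complexes on [j], and each is contained in U(j,j−1). So in (a) and (b) it can be replaced by that one complex.

For (a), 𝓕 ⪯ U(j,j−1) holds exactly when some map [j] → [k] has its image in no member of 𝓕. This says that 𝓕 does not contain U(k,j). Every complex containing U(k,j) has covering value at least j/k, and U(k,j) attains that value. This proves (a).

For (b), suppose U(j,j−1) ⪯ 𝓖 ∈ 𝒱(k,α) through a map g. Then g is onto, since otherwise [k] would belong to 𝓖. So j ≤ k, and α > τ(𝓖) ≥ 1 − 1/j.

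Conversely, take any onto map g: [k] → [j], and let 𝓖 = {E ⊆ [k] : g(E) ≠ [j]}. Then U(j,j−1) ⪯ 𝓖. Choose one point from each fibre of g. Every member of 𝓖 misses one of these j points, so τ(𝓖) ≤ 1 − 1/j.

For (c), if there is no such complex, the two collections are equal. If there is one, it belongs to 𝒱(k,α′). By monotonicity of τ, it is below no member of 𝒱(k,α).

For (d), mixing uniformly over the k players' favourite cells gives each player at least 1/k of its largest reward. If α > 1/k, then U(k,1) ∈ 𝒱(k,α), and we can use an algorithm for EOL[U(k,1)].

Maintain a list of fewer than k distinct strings of equal length, one of which is a prefix of the unique solution. Extend each string by one bit in both ways. While at least k strings remain, pick k of them. Label an End-of-Line solution {i} if its decoding starts with the ith string, and ∅ if it starts with none. The answer names a string that is not a prefix, which we delete. When the strings reach full length, check each one. ∎

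Part (a) with j = k − 1 is the hierarchy in the number of players. Since every level reduces to End-of-Line, it also rules out a relativizing proof that the labelled problems for a fixed k are PPAD-hard.

The fraction matters as well. For three players the covering values are 0, 1/3, 1/2, and 2/3. By (c), there are exactly four relativized levels:

| Fraction α | Complexity of VALUE(3,α) |
|---|---|
| (0, 1/3] | polynomial time |
| (1/3, 1/2] | equivalent to EOL[U(3,1)] |
| (1/2, 2/3] | equivalent to the full guarantee for two players |
| (2/3, 1] | equivalent to the full guarantee for three players |

The levels for different k are not linearly ordered. By (a) and (b), the pairs (2,1) and (5,1/2) are incomparable.

Part (d) covers the P-matrix linear complementarity problem (Papadimitriou, 1994). It also covers Sink-of-Verifiable-Line, which reduces to End-of-Line and is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions (Bitansky, Paneth, & Rosen, 2015).

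A deterministic learning rule that uses polynomial total computation can be simulated, and its average joint distribution can be output. Under those assumptions, therefore, no such rule guarantees any fixed fraction above 1/k of the worst Nash value in all k-player games. This includes every polynomial-time discretization of IGA.

## 7 Future Work

For three or more players, our upper bounds use the benchmark v_i(δ). The exact benchmark may be harder, because approximate equilibria need not lie near exact ones.

Our separations concern deterministic algorithms. Since a random answer to a labelled problem is correct with constant probability, a randomized classification would have to track the probability of success.

Finally, the relation ≤ is decidable by finite search, but Theorem 3 gives closed forms only for particular comparisons. A closed form for all pairs (k,α) would be of interest.

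## 8 Conclusion

The worst Nash value was proposed as a modest goal for a learner in self-play. For a fixed number of players, and up to inverse-polynomial tolerance, meeting a given fraction of it is equivalent to a finite set of labelled End-of-Line problems. Relativizing reductions among these problems are no more powerful than relabelling. In that sense the guarantee, unlike equilibrium itself, has no hardest fixed number of players: a solution for j players provides the fraction j/k for k players, and no more.

## Bibliography

Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. In *Economics and Computation*.

Barak, B. and Mahmoody, M. (2009). Merkle puzzles are optimal. In *CRYPTO*.

Beame, P., Cook, S., Edmonds, J., Impagliazzo, R., and Pitassi, T. (1998). The relative complexity of NP search problems. *Journal of Computer and System Sciences* 57.

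Beigel, R., Kummer, M., and Stephan, F. (1995). Approximable sets. *Information and Computation* 120.

Bitansky, N., Paneth, O., and Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. In *FOCS*.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2025). Proximal regret and proximal correlated equilibria. arXiv:2511.01852.

Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56.

Conitzer, V. and Sandholm, T. (2008). New complexity results about Nash equilibria. *Games and Economic Behavior* 63.

Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39.

Fenner, S., Fortnow, L., Naik, A., and Rogers, J. (2003). Inverting onto functions. *Information and Computation* 186.

Fleming, N., Göös, M., Guan, Z., Korten, O., Mitropolsky, D., Pitassi, T., Riazanov, A., Sokolov, D., Yang, T., and Yuan, W. (2026). TFNP in the random oracle model. arXiv:2611.05308.

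*From one-bit selection to total search with few solutions.* Preprint, arXiv:2612.40947.

Gilboa, I. and Zemel, E. (1989). Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior* 1.

Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Impagliazzo, R. and Rudich, S. (1989). Limits on the provable consequences of one-way permutations. In *STOC*.

McLennan, A. and Tourky, R. (2010). Imitation games and computation. *Games and Economic Behavior* 70.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48.

Rosen, A., Segev, G., and Shahaf, I. (2017). Can PPAD hardness be based on standard cryptographic assumptions? In *Theory of Cryptography*.

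Rubinstein, A. (2018). Inapproximability of Nash equilibrium. *SIAM Journal on Computing* 47.

Taylor, A. D. and Zwicker, W. S. (1999). *Simple Games*. Princeton University Press.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

Zinkevich, M., Riley, P., Bowling, M., and Blum, A. (n.d.). Marginal best response, Nash equilibria, and iterated gradient ascent. Manuscript, Carnegie Mellon University.
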